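# Sharp Multi-Period Guarantees for Tight LP Formulations of Storage Including Reserves and Investments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tight Linear Programming (LP) relaxations of storage describe the convex hull for one time period. Over several periods, they can return schedules that no collection of real devices with the same total size can execute. We determine how much additional hardware makes every LP solution executable, for every horizon. Let $a$ and $b$ be the energy that can be charged and discharged in one period. For sufficiently long storage duration, the tight operation LP with reserves needs no additional energy capacity and a power rating of exactly $\max(a,b)+ab/(a+b)$. For $a=b$ this is a factor $3/2$, which is also the worst-case integrality gap of a unit that starts empty. The tight investment LP needs a factor $2$, and no factor suffices for the basic LP. We also determine the exact energy capacity needed when the power ratings are kept fixed and there are no reserves. The resulting margin is at most half of the best one previously known. Valid inequalities on a bounded number of consecutive periods cannot reduce either requirement of the operation LP.

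**Index Terms:** Energy storage systems, linear programming (LP), mixed-integer programming (MIP), convex hull, integrality gap, investments, reserves.

## Nomenclature

*Parameters:*

| Symbol | Meaning |
|---|---|
| $a,\ b$ | Maximum energy charged/discharged in one period |
| $M,\ h$ | $M=\max(a,b)$ and $h=ab/(a+b)\le M/2$ |
| $S$ | Usable energy capacity in the LP |
| $L,\ F$ | Rating (energy per period) and capacity of a real unit |
| $T$ | Number of time periods |

*Variables:*

| Symbol | Meaning |
|---|---|
| $s_t$ | Usable energy (level) at the end of period $t$ |
| $x_t,\ y_t$ | Energy charged/discharged in period $t$ |
| $u_t,\ v_t$ | The same amounts plus the reserve in that direction |

## I. Introduction

### A. Motivation

A storage unit cannot charge and discharge at once, but large energy system models usually relax this condition. Elgersma et al. [1] give tight LP relaxations for operation, reserves and investment by deriving one-period convex hulls and repeating them over time.

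A point of a convex hull has a physical meaning. It is the schedule of a plant that is divided into modules, each of which obeys all the rules. A solution of the tight operation LP can therefore be executed by a modular plant in each period separately. However, the way its energy must be spread over the modules can change from one period to the next, and the LP makes this change for free.

This leads to the question of this paper: *how much larger must the real plant be to execute everything that the LP promises?* The answer measures the multi-period error of a formulation in MW and MWh. It holds for any objective and any surrounding network, because the plant has to reproduce the LP's power and reserves in every period.

### B. Background & Literature Review

Pozo [2] derived the one-period hull for operation, and [1] added reserves and investments. Morales [3] gives exponentially many multi-period inequalities, including facets, and reports that they work very well in arbitrage experiments. The same paper discusses an exact extended formulation due to Bakhshi and Ostrowski. Conditions under which a relaxation is exact for given prices are studied in [4], [5]. We know of no sharp worst-case comparison between the tight LPs and the multi-period hull.

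Other work restricts the LP so that its solutions become executable. The restriction in [6] becomes more conservative as the horizon grows. Closest to our work, Elsaadany, Almassalkhi and Tindemans [7] consider $N$ identical elements under a priority stack controller; heterogeneous elements are treated in [8]. With one control action per period, [7] guarantees execution if $x_t/a+y_t/b\le 1-1/N$ and the level stays $a+b$ away from both energy limits. The total margin is thus $2(a+b)$, even as $N\to\infty$. This is a sufficient condition, and it does not cover reserves or investments.

Related ideas occur in other fields. Emulating one buffer by several memories is studied for routers [9]. If a packet of energy is drawn as an edge between its charging and discharging periods, our example for the factor $3/2$ is the triangle from Shannon's edge-coloring theorem [10]. The quantity $a+b-\gcd(a,b)$ in Theorem 3 is known as a buffer size in synchronous dataflow [11]. Appendix E uses systematic sampling [12].

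### C. Contributions

1. We find the power rating that the tight operation LP with reserves needs when there is *no* energy margin. For $a=b$ we obtain its worst-case integrality gap and, when $S$ is a multiple of $a$, the trade-off between extra power and extra energy.
2. We find the exact energy margin at unchanged power ratings. For finely divided plants it is at most half that of [7].
3. We show that convexifying any fixed number of consecutive periods reduces neither requirement.
4. We show that the tight investment LP needs a factor $2$, so it is strictly more optimistic than the tight operation LP.

## II. Background: Storage Models and Fleets

### A. Modeling Operation, Reserves and Investments

We express the variables of [1] as energies on the storage side:

$$s_t=e_t-\underline E,\qquad x_t=\eta^C p^C_t\Delta,\qquad y_t=p^D_t\Delta/\eta^D,$$

$$u_t=\eta^C(p^C_t+r^{C-}_t)\Delta,\qquad v_t=(p^D_t+r^{D+}_t)\Delta/\eta^D .$$

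Similarly, $S=\overline E-\underline E$, $a=\eta^C\overline{P^C}\Delta$ and $b=\overline{P^D}\Delta/\eta^D$. We assume $0<a,b\le S$. The initial level $s_0$ is arbitrary in $[0,S]$ unless stated otherwise. The models are built from

$$s_t=s_{t-1}+x_t-y_t,\qquad 0\le x_t\le u_t,\qquad 0\le y_t\le v_t, \tag{1}$$

$$u_t\le S-s_{t-1},\qquad v_t\le s_{t-1}. \tag{2}$$

| Model of [1] | Constraints for all $t$ |
|---|---|
| **BOR-MIP** (real unit) | (1), (2), $u_t\le a$, $v_t\le b$, $u_tv_t=0$ |
| **TOR-LP** (tight operation) | (1), (2), $u_t/a+v_t/b\le1$ |
| **TO-LP** (no reserves) | TOR-LP with $u_t=x_t$, $v_t=y_t$ |
| **BO-LP** (basic) | TO-LP with (2) replaced by $0\le s_t\le S$ |
| **TIR-LP** (tight investment) | (1), (2), $u_t\le a$, $v_t\le b$ |

In the last row, $a$, $b$ and $S$ are the usable capacities after investment. Every solution of the investment LP of [1] satisfies this row. Conversely, suppose that nothing is installed initially and that the power investments are at most half their upper limits. Then the row describes that LP exactly, as one sees by setting its mode variables to $1/2$. We call this the *greenfield case*.

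The other two reserve variables only need to satisfy $0\le r^{C+}_t\le p^C_t$ and $0\le r^{D-}_t\le p^D_t$. They can be shared among units in proportion to $p^C_t$ and $p^D_t$, so we omit them. We also omit the reserve caps $R^\pm$, as the investment model of [1] does. Our constructions respect such caps when they are limits on the whole plant.

All models are invariant under the *reflection*

$$(s,x,y,u,v,a,b)\mapsto(S-s,\ y,\ x,\ v,\ u,\ b,\ a).$$

### B. Modeling a Fleet

A *unit with rating $L$ and capacity $F$* follows a BOR-MIP schedule with parameters $(a,b,S)=(L,L,F)$. We mark its variables with a hat.

A *fleet* is a finite set of units with positive weights that sum to one. A unit of weight $\lambda$ represents a device scaled by $\lambda$. The *total rating* and *total capacity* are therefore the weighted means of $L$ and $F$. In an *$(L,F)$-fleet*, all units have the same $L$ and $F$.

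A fleet *reproduces* an LP solution if the mean of $(\hat x_t,\hat y_t,\hat u_t,\hat v_t)$ equals $(x_t,y_t,u_t,v_t)$ for every $t$. For an $(L,F)$-fleet, this says that these variables lie in the multi-period convex hull of the unit.

The initial levels of the units are part of the fleet. This freedom is necessary: the TO-LP step $s_0=x_1=y_1=h$ cannot be executed by units that all start at level $h$, whatever their rating.

## III. Hardware Requirements of the Storage LPs

### A. Method: Rounding to a Grid

We place nodes in $[0,S]$, at least $M$ apart, and represent the LP level by distributing the fleet over the two nearest nodes. At an inner node, half the units sit $h$ above the node and half sit $h$ below it. When these halves exchange places, the fleet charges and discharges simultaneously at the largest rate that the LP allows, and its distribution does not change.

The exchange is not available at the two end nodes. There, the facets (2) guarantee that moves between the nodes can replace it. Separating and merging the two halves costs an additional rating $h$.

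### B. Power Rating for Operation Including Reserves

**Theorem 1.** *Consider any TOR-LP solution over any horizon, and let $k=\lfloor S/M\rfloor$.*

*(a) If $k=1$, it is reproduced by an $(S,S)$-fleet.*

*(b) If $k\ge2$, then for every $\varepsilon\in[0,h]$ it is reproduced by an $(L,\,S+2\varepsilon)$-fleet with*

$$L=\max\Big\{M+h-\varepsilon,\ \frac{S+2(h-\varepsilon)}{k}\Big\}. \tag{3}$$

*The mean level of the fleet is $s_t+\varepsilon$, with $\varepsilon=0$ in (a).*

*Proof:* See Appendix A. ∎

The rating never exceeds $2M$. The dispatch in period $t$ uses no information about later periods. If $\varepsilon=0$ and the LP is empty or full at some time, then so is every unit.

**Theorem 2.**

*(a) Let $S\ge M+h$. For every $L<M+h$, some TOR-LP solution is reproduced by no fleet with total capacity $S$ and total rating $L$.*

*(b) Let $S<2M$. Some TO-LP solution is reproduced by no $(L,S)$-fleet with $L<S$.*

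*(c) Let $a=b$, $S\ge 3M/2$ and $0\le\varepsilon\le M/2$. Some TO-LP solution is reproduced by no fleet with total capacity $S+2\varepsilon$ and total rating below $3M/2-\varepsilon$.*

*(d) Some BO-LP solution is reproduced by no fleet with total capacity $S$, whatever its rating.*

*Proof:* See Appendix B. ∎

Let $L^*$ be the least $L$ for which $(L,S)$-fleets reproduce all TOR-LP solutions over all horizons. The two theorems give

$$L^*=\begin{cases}S & \text{if } k=1,\\[2pt] \max(a,b)+\dfrac{ab}{a+b} & \text{if } k\ge2 \text{ and } S-kM\le (k-2)h.\end{cases} \tag{4}$$

The second case includes every multiple $S\ge2M$ of $M$, and every $S$ with $k\ge 2+M/h$. For the remaining durations, $M+h\le L^*\le (S+2h)/k$.

In particular, $L^*=3M/2$ when $a=b$ and $S\ge4M$. This can also be read as a derating rule. Write TOR-LP$(L)$ and BOR-MIP$(L)$ for the feasible sets with $a=b=L$ and a common capacity $S\ge 8L/3$. Then, for every horizon,

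$$\text{TOR-LP}(\tfrac23L)\ \subseteq\ \operatorname{conv}\big(\text{BOR-MIP}(L)\big)\ \subseteq\ \text{TOR-LP}(L),$$

and $2/3$ cannot be increased. By Theorem 2(d), the basic LP has no such property for any positive factor.

If $a=b$ and $S\ge 2M$ is a multiple of $M$, Theorems 1(b) and 2(c) also give the exact trade-off between power and energy. The least sufficient rating at capacity $F$ is

$$L=\tfrac32M-\tfrac12(F-S),\qquad S\le F\le S+M. \tag{5}$$

The next result concerns a single, undivided unit.

**Corollary 1.** *Let $s_0=0$, and maximize any linear function of the power and reserve variables. For every $S$ and $T$, the optimal values satisfy*

$$z_{\text{BOR-MIP}}\ \le\ z_{\text{TOR-LP}}\ \le\ \frac32\cdot\frac{\max(a,b)}{\min(a,b)}\; z_{\text{BOR-MIP}} .$$

*For $a=b$ and $S\ge3M/2$, the ratio $3/2$ is attained with three periods and no reserves. No finite ratio holds for BO-LP.*

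A plant with a fixed number of equal modules can follow the fleet with an error that does not accumulate.

**Corollary 2.** *For each fleet constructed in Theorem 1 and each $N$, there is a fleet of $N$ equally weighted units with the same rating $L$ and the same capacity whose means of $\hat s_t,\hat x_t,\hat y_t,\hat u_t,\hat v_t$ differ from the original means by at most $24L/N$, for all $t$.*

*Proof of both corollaries:* See Appendix C. ∎

### C. Energy Capacity at Unchanged Power Ratings

We now let every unit keep the charging limit $a$ and the discharging limit $b$, and we enlarge only the common capacity. If $a/b$ is rational, let $\gamma$ be the largest number of which both $a$ and $b$ are integer multiples. Define

$$F^*=\begin{cases}\gamma\lceil S/\gamma\rceil+a+b-\gamma & \text{if } a/b \text{ is rational},\\ S+a+b&\text{otherwise.}\end{cases}$$

**Theorem 3.** *Every BO-LP solution, and hence every TO-LP solution, is reproduced by a fleet of units with limits $a,b$ and capacity $F^*$. If $S\ge M+h$, no smaller capacity suffices for all TO-LP solutions.*

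*Proof:* See Appendix D. ∎

The margin $F^*-S$ is at most $a+b$, compared with $2(a+b)$ in [7]. If $a=b$ divides $S$, it is a quarter of the margin in [7]. This comparison concerns the limit of many elements, since [7] gives exact execution for finite $N$.

Thus the basic and tight LPs need the same extra energy. The benefit of the facets (2) is that extra power can replace this energy entirely. Further local tightening does not change the worst case.

**Corollary 3.** *Fix $w$. Theorem 2(a)–(c) and the lower bound in Theorem 3 remain true if every window of $w$ consecutive periods of the LP solution must lie in the convex hull of the $w$-period BOR-MIP with free initial level.*

*Proof:* Insert $w$ idle periods, with $u_t=v_t=0$, between consecutive periods of the solution that proves the lower bound. Every reproducing fleet is idle in those periods, so the bound persists.

Each window now contains at most one active step $(s,x,y,u,v)$. As in [1], this step is a convex combination of real steps. Indeed, choose $\delta\in[u/a,\,1-v/b]$. Since $v\le s\le S-u$ and $a,b\le S$, we can write $s=s'+s''$ with $0\le s'\le S\delta-u$ and $v\le s''\le S(1-\delta)$. The real steps are $(s',x,0,u,0)/\delta$ and $(s'',0,y,0,v)/(1-\delta)$, with weights $\delta$ and $1-\delta$; a step of weight zero is dropped. Extend both by idling. ∎

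### D. Power Rating for Investment Including Reserves

The investment LP can use its full charging and discharging capacities in the same period. The next theorem gives the cost of this.

**Theorem 4.** *Let $S\ge2M$. Every TIR-LP solution is reproduced by a fleet with total capacity $S$ in which every unit has rating $2M$. In the greenfield case with $M\le2\min(a,b)$, some solution is reproduced by no fleet with total capacity $S$ and total rating below $2M$.*

*Proof:* See Appendix E. ∎

The units in this fleet may have different capacities. For $a=b$, a planner can keep the LP's energy investment and double its power investment. No smaller factor is safe in general.

## IV. Illustrative Case Studies

### A. A Three-Period Schedule

Let $a=b=10$ MWh and $S=20$ MWh. Starting empty, TO-LP allows $(x_t,y_t)=(10,0),(5,5),(0,10)$, which discharges 15 MWh in total. A real unit can discharge at most 10 MWh in these periods.

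Theorem 1 gives two devices, each with capacity 10 MWh and rating 7.5 MWh per period. Their levels are $0,\,2.5,\,7.5,\,0$ and $0,\,7.5,\,2.5,\,0$. Together they reproduce the LP solution.

### B. Sizing Examples

Table I evaluates the formulas. Unit A has $a=b=10$ MWh and $S=40$ MWh. Unit B has grid-side limits of 10 MW, efficiencies of 0.9 and $S=50$ MWh.

**Table I. Required hardware, measured on the storage side**

| | A, $\Delta=1$ h | B, $\Delta=1$ h | B, $\Delta=15$ min |
|---|---|---|---|
| Power at capacity $S$, BO-LP (MW) | none suffices | none suffices | none suffices |
| Power at capacity $S$, TOR-LP (MW) | 15.0 | 16.1 | 16.1 |
| Power at capacity $S$, greenfield TIR-LP (MW) | 20.0 | 22.2 | 22.2 |
| Capacity at unchanged power, Theorem 3 (MWh) | 50.0 | 70.0 | 55.0 |
| Capacity with the margin of [7] (MWh) | 80.0 | 90.2 | 60.1 |

A finer time resolution reduces the required energy margin, but it does not reduce the required power.

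### C. The Unit Commitment Case Study of Elgersma et al.

The 1460-period experiment in [1] has $a=b=S=8$ MWh. It reports a cost of \$63,094 for TO-LP and \$70,515 for the MIP. By Theorem 1(a), TO-LP is already the multi-period hull of this unit with free initial level. Hence no inequality that involves only the storage and is valid for every initial level can reduce this gap.

## V. Conclusions

For long-duration storage with $a=b$, the tight operation LP can be executed with $3/2$ times the power rating, and the tight investment LP with twice the rating. No rating suffices for the basic LP. These factors do not depend on the horizon and cannot be improved. Without reserves, the operation LPs can instead be executed with an energy margin of at most $a+b$, which we determined exactly.

Three questions remain open: the exact value of $L^*$ for the short durations not covered by (4), the exact rating for $a\ne b$ without reserves, and the best pair of ratings when charging and discharging are sized separately.

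## Appendix

### A. Proof of Theorem 1

We construct a random schedule with finitely many outcomes. The outcomes and their probabilities form the fleet.

*1) Grid.* Choose nodes $0=n_0<\dots<n_k=S$ with gaps $g_i=n_i-n_{i-1}$. If $k=1$, take $g_1=L=S$ and $\varepsilon=0$. If $k\ge2$, take

$$g_1,g_k\in[M,\ L-(h-\varepsilon)],\qquad g_2,\dots,g_{k-1}\in[M,L].$$

This is possible because (3) gives $L-(h-\varepsilon)\ge M$ and $kM\le S\le kL-2(h-\varepsilon)$.

Put $\omega_0=\omega_k=\varepsilon$, and put $\omega_i=h$ at the inner nodes $0<i<k$. A unit at node $i$ with sign $\sigma\in\{-1,1\}$ has level

$$\varepsilon+n_i+\sigma\omega_i\in[0,\,S+2\varepsilon].$$

For a fixed sign, the levels at nodes $i-1$ and $i$ differ by $g_i+\sigma(\omega_i-\omega_{i-1})$. This number lies in $(0,L]$.

*2) Moves.* A unit at node $i$ has the following moves. The last column averages over the two signs.

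| Move | Action | Mean of $(\hat x,\hat y,\hat u,\hat v)$ |
|---|---|---|
| climb ($i<k$) | go to node $i+1$, keep the sign | $(g_{i+1},0,g_{i+1},0)$ |
| descend ($i>0$) | go to node $i-1$, keep the sign | $(0,g_i,0,g_i)$ |
| offer charge ($i<k$) | stay, hold the climb as reserve | $(0,0,g_{i+1},0)$ |
| offer discharge ($i>0$) | stay, hold the descent as reserve | $(0,0,0,g_i)$ |
| flip ($0<i<k$) | keep the node, change the sign | $(h,h,h,h)$ |
| rest | stay | $(0,0,0,0)$ |

A flip changes the level by $2h\le M\le L$. Hence every move is a feasible step of a unit with rating $L$ and capacity $S+2\varepsilon$.

Since $g_i\ge M$ and $h/a+h/b=1$, every row except the last satisfies

$$\text{mean of }(\hat u/a+\hat v/b)\ \ge 1. \tag{6}$$

*3) One period.* For $s$ in the cell $[n_{i-1},n_i]$, let $\nu_s$ be the distribution on nodes $i-1$ and $i$ with mean position $s$.

**Lemma 1.** *Let $(x,y,u,v)$ be a TOR-LP step from $s$ to $s'$. The mass of $\nu_s$ can be assigned to moves so that their total mean is $(x,y,u,v)$ and the resulting distribution is $\nu_{s'}$.*

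*Proof:* All mass that is not assigned below rests.

*Case 1: $s$ and $s'$ both lie in the first cell, or both in the last cell.* By reflection, consider the first cell. Write $g=g_1$ and $d=g-s$. Node 0 has mass $d/g$ and node 1 has mass $s/g$.

Suppose $u\le d$, which by (2) always holds if $k=1$. At node 0, let mass $x/g$ climb and mass $(u-x)/g$ offer charge. At node 1, let mass $y/g$ descend and mass $(v-y)/g$ offer discharge. Enough mass is available because $u\le d$ and $v\le s$.

Now suppose $u>d$, so that node 1 is an inner node. Put $z=\max(x-d,0)$. Then $z\le y$ because $s'\le g$. Also $u\ge\max(x,d)=d+z$. At node 0, let mass $(x-z)/g$ climb, and let all other mass offer charge. This contributes $(x-z,0,d,0)$. At node 1, assign

- mass $z/h$ to flip,
- mass $(y-z)/g$ to descend,
- mass $(v-y)/g$ to offer discharge,
- mass $(u-d-z)/g_2$ to offer charge.

The contributions sum to $(x,y,u,v)$. By (6), the total assigned mass is at most $u/a+v/b\le1$. Node 0 uses exactly its own mass, so node 1 has enough.

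In both subcases the resulting distribution is supported on nodes 0 and 1 and has mean $s+x-y$. It therefore equals $\nu_{s'}$.

*Case 2: all other steps.* By reflection, assume $s'\ge s$. Since $s'-s\le M$, there are two possibilities.

- Both levels lie in a cell $[n_{i-1},n_i]$ whose endpoints are inner nodes. Let mass $(s'-s)/g_i$ climb from node $i-1$.
- We have $n_{i-1}\le s<n_i<s'\le n_{i+1}$. Let the entire mass $(n_i-s)/g_i$ at node $i-1$ climb, and let mass $(s'-n_i)/g_{i+1}$ climb from node $i$. These masses sum to at most $(s'-s)/M\le1$, so the second one is available.

Either way, the climbs turn $\nu_s$ into $\nu_{s'}$ and contribute $(x-y,0,x-y,0)$. The unassigned mass is at least $1-(x-y)/a$, and all of it is at inner nodes.

Let mass $y/h$ flip, and assign offers that supply the remaining amounts $u-x$ and $v-y$. Since every gap is at least $M$, this needs a mass of at most

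$$\frac yh+\frac{u-x}{a}+\frac{v-y}{b}=\frac ua+\frac vb-\frac{x-y}{a}\le 1-\frac{x-y}{a}.$$

These moves do not change the node, so the distribution remains $\nu_{s'}$. ∎

*4) All periods.* Draw the initial node from $\nu_{s_0}$. In period $t$, draw a move given the current node, in the proportions of Lemma 1. By induction, the node at time $t$ has distribution $\nu_{s_t}$.

Draw the initial sign uniformly and independently of all nodes and moves. Given the entire sequence of nodes and moves, the sign at each time is then uniform. The averages in the table therefore apply. The mean step is $(x_t,y_t,u_t,v_t)$, and the mean level is $s_t+\varepsilon$. ∎

### B. Proof of Theorem 2

If a fleet reproduces a solution, then (1) shows that its mean level is $s_t+c$ for a constant $c$. If the solution visits both $0$ and $S$, and the total capacity is $\bar F$, then

$$0\le c\le\bar F-S. \tag{7}$$

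Every solution below begins with a pure discharge from $S$ to $0$, so (7) applies. We number the periods from the end of that discharge, so that $s_0=0$. Unless stated otherwise, $u_t=x_t$ and $v_t=y_t$.

**Lemma 2.** *Suppose that $y_t=0$ and $v_t=s_{t-1}$ for $t=1,\dots,j$, and that $s_{j+2}=0$. Then every reproducing fleet with total capacity $S$ has total rating at least $s_j+x_{j+1}$.*

*Proof:* By (7), $c=0$. Hence all units are empty at times $0$ and $j+2$.

Consider a unit with rating $L$ and a period $t\le j$. We have $\hat y_t=0$. The inequality $\hat v_t\le\hat s_{t-1}$ holds for all units and is tight in the mean, so $\hat v_t=\hat s_{t-1}$. A nonempty unit therefore has $\hat v_t>0$ and cannot charge. The unit thus charges at most once in periods $1,\dots,j$, which gives $\hat s_j\le L$.

If $\hat x_{j+1}>0$, then $\hat s_j+\hat x_{j+1}=\hat s_{j+1}$, and this amount is discharged in period $j+2$. Hence $\hat s_j+\hat x_{j+1}\le L$ in every case. Taking the mean proves the lemma. ∎

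*(a)* By reflection, assume $a\le b=M$. For $t=1,\dots,j$, set

$$y_t=0,\qquad v_t=s_{t-1},\qquad x_t=a(1-s_{t-1}/b).$$

Then $s_t=b\,(1-(1-a/b)^t)\in[a,b]$, and these steps satisfy TOR-LP. Next set $x_{j+1}=y_{j+1}=h$, which is feasible because $h\le s_j\le S-h$. Finally, discharge $s_j$ in one period.

Lemma 2 gives a total rating of at least $s_j+h$, which tends to $M+h$ as $j\to\infty$. If $a=b$, then $j=1$ suffices and no reserves are used.

*(b)* By reflection, assume $b\le a=M$. For small $\tau>0$, put $q=a(1-\tau/b)$ and take

$$(x_t,y_t)=(\tau,0),\ (q,\tau),\ (S-q,0).$$

The second step is feasible because $q\le a-\tau\le S-\tau$. The third is feasible for small $\tau$ because $S<2a$.

By (7), $c=0$. In period 2 the mean discharge equals the mean level $\tau>0$, so some unit is emptied. After period 3, all units are full. That unit therefore charges $S$ in one period.

*(c)* Take $(x_t,y_t)=(M,0),(M/2,M/2),(0,M)$. Then charge to $S$ and append the reflection of these three steps. By (7), one of $c$ and $2\varepsilon-c$ is at most $\varepsilon$. By reflection, we may assume $c\le\varepsilon$ and use the first three steps.

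A unit with rating $L$ satisfies $\hat s_1\le\hat s_0+L$ and $\hat s_2\le \hat s_3+L$. Therefore

$$\hat s_1+\hat x_2=\max(\hat s_1,\hat s_2)\le L+\hat s_0+\hat s_3 .$$

Taking the mean shows that the total rating is at least $(3M/2+c)-2c\ge3M/2-\varepsilon$.

*(d)* BO-LP allows $x_1=y_1=h$ at $s_0=0$. By (7), all units are then empty, so none can discharge. ∎

### C. Proofs of Corollaries 1 and 2

*1) Corollary 1.* The first inequality holds because TOR-LP is a relaxation.

For the second, put $S'=S$ if $S\le3M/2$, and $S'=M\lceil S/M\rceil$ otherwise. Then $S\le S'\le 3S/2$. An optimal LP solution is also feasible with capacity $S'$. By Theorem 1 with $\varepsilon=0$, it is the mean of real schedules that start empty and have capacity $S'$ and rating at most $3M/2$.

One of these schedules has objective value at least $z_{\text{TOR-LP}}$. Multiplying it by $2\min(a,b)/(3M)\le 2/3$ gives a feasible schedule of the original unit. This proves the bound.

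For $a=b$, maximize $y_1+y_2+y_3$. The three steps in Appendix B(c) give the value $3M/2$. A real unit has $\hat y_1=0$. If $\hat y_2>0$, then $\hat y_2+\hat y_3\le\hat x_1\le M$. Otherwise its value is $\hat y_3\le M$. So the ratio $3/2$ is attained.

For BO-LP, maximizing $y_1$ gives at least $h$, whereas the MIP gives $0$. ∎

*2) Corollary 2.* The fleet defines a flow of value one in a layered network. Its vertices are the triples (time, node, sign), and its arcs are the moves. In each period at most $2\cdot2\cdot6=24$ arcs carry flow.

Add a source and a sink, and multiply the flow by $N$. By the integrality of network flows, there is an integer flow of value $N$ in which each arc value is rounded up or down. It decomposes into $N$ paths, which are feasible schedules.

The weight of each arc changes by less than $1/N$, and the changes in one period sum to zero. On the arcs of one period, each quantity in the corollary ranges over an interval of length at most $2L$. Measuring from the midpoint of that interval bounds the error by $24L/N$. ∎

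### D. Proof of Theorem 3

Write $W=a+b$.

*1) Sufficiency.* Let the level of a random unit be $s_t+\xi_t$, where $\xi_t$ is uniform on $[0,W)$. Consider a step with $m=x_t-y_t\in[-b,a]$. Two updates preserve the uniform distribution.

- *Shift:* keep $\xi$. The mean charge and discharge are $\max(m,0)$ and $\max(-m,0)$.
- *Rotation:* replace $\xi$ by $\xi+a-m$ if $\xi<b+m$, and by $\xi-b-m$ otherwise. The unit charges $a$ or discharges $b$, respectively. The means are $a(b+m)/W$ and $b(a-m)/W$.

These two pairs of means are the endpoints of the segment

$$\{(x,y)\ge0:\ x-y=m,\ x/a+y/b\le1\}.$$

A random choice between the updates, independent of $\xi$, therefore gives the means $(x_t,y_t)$. All levels lie in $[0,S+W)$.

If $a/b$ is rational, round every level down to a multiple of $\gamma$. The levels then lie in $[0,F^*]$. The increments of a rotation are unchanged. The increments of a shift remain in $[0,a]$ if $m\ge0$, and in $[-b,0]$ otherwise. Their mean is still $m$, because the rounding error is uniform on $[0,\gamma)$ both before and after the shift.

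The set of real schedules is compact. By Carathéodory's theorem, finitely many of them have the same mean.

*2) Necessity.* Call a step *saturated* if $x/a+y/b=1$. The saturated step from $s$ to $s'=s+m$, with $m\in[-b,a]$, has $x=a(b+m)/W$ and $y=b(a-m)/W$. For this step, (2) becomes

$$as+bs'\ge ab,\qquad b(S-s)+a(S-s')\ge ab .$$

These inequalities hold whenever $s,s'\in I=[h,S-h]$, including when $s=s'$. They also hold for the steps $0\to a$, $b\to0$, $S-a\to S$ and $S\to S-b$. Since $S\ge M+h$, the levels $a$, $b$, $S-a$ and $S-b$ all lie in $I$.

It follows that, for every sufficiently large integer $p$ and every $Q$, there is a TO-LP solution with only saturated steps such that

$$s_{jp}=0\quad(0\le j<Q),\qquad s_{jp}=S\quad(Q\le j<2Q).$$

Suppose that units of capacity $F$ reproduce it. Each unit satisfies $\hat x_t/a+\hat y_t/b\le1$, with equality in the mean. Hence every unit charges exactly $a$ or discharges exactly $b$ in every period, and

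$$\hat s_t\equiv\hat s_0+ta\pmod W .$$

Let $\alpha$ and $\beta$ be a unit's average levels over the first $Q$ and the last $Q$ of the times $jp$. The fleet mean of $\beta-\alpha$ is $S$.

If $a/b$ is rational, take $Q=W/\gamma$ and $p$ coprime to $Q$. The integer $a/\gamma$ is also coprime to $Q$. Each of the two groups of levels thus consists of $Q$ distinct points of $(\hat s_0+\gamma\mathbb Z)\cap[0,F]$. This set has diameter at most $\gamma\lfloor F/\gamma\rfloor$. The average of $Q$ distinct points in it is at least $(Q-1)\gamma/2$ away from either end. Therefore

$$S\le\gamma\lfloor F/\gamma\rfloor-(W-\gamma),$$

which gives $F\ge F^*$.

If $a/b$ is irrational, so is $pa/W$. By the equidistribution theorem, the average of $(\theta\pm jpa)\bmod W$ over $Q$ consecutive values of $j$ tends to $W/2$, uniformly in $\theta$. A nonnegative number is at least its residue. Hence $\alpha\ge W/2-o(1)$ and $F-\beta\ge W/2-o(1)$ for all units. Letting $Q\to\infty$ gives $F\ge S+W$. ∎

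### E. Proof of Theorem 4

*1) Rounding to integer levels.* Scale so that $M=1$ and $S\ge2$. Draw $\tau$ uniformly from $(0,1]$, and call $\tau,\tau+1,\tau+2,\dots$ *thresholds*. For $0\le p\le q$, the number of thresholds in $(p,q]$ has mean $q-p$. It is positive with probability $\min(1,q-p)$.

Let $N_t$ and $K$ be the numbers of thresholds in $(0,s_t]$ and $(0,S]$. Then $K\ge2$, the mean of $K$ is $S$, and $|N_t-N_{t-1}|\le1$.

Fix $t$. Let $l\le r$ be the levels $s_{t-1}$ and $s_t$ in increasing order, and let $z=\min(x_t,y_t)$. The constraints give $z\le l$, $z\le S-r$ and $z\le1-(r-l)$. Let $G$ be the event that a threshold lies in

$$\big(\max(0,r-1),\ \min(l,S-1)\big].$$

Its probability is $\min\{l,\ S-1,\ 1-(r-l),\ S-r\}\ge z$. On $G$, this threshold is at most $l$ and the next one lies in $(r,S]$. Hence $1\le N_{t-1}=N_t\le K-1$ on $G$.

Choose a binary random variable $Z_t$ with mean $z$ that vanishes outside $G$, and put

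$$X_t=\max(N_t-N_{t-1},0)+Z_t,\qquad Y_t=\max(N_{t-1}-N_t,0)+Z_t .$$

These variables are binary, have means $x_t$ and $y_t$, and satisfy $N_t=N_{t-1}+X_t-Y_t$. They are bounded by the indicators $\mathbf 1[N_{t-1}<K]$ and $\mathbf 1[N_{t-1}>0]$. The means of these indicators are $\min(1,S-s_{t-1})\ge u_t$ and $\min(1,s_{t-1})\ge v_t$. Linear interpolation thus gives $U_t$ and $V_t$ with means $u_t$ and $v_t$ such that

$$X_t\le U_t\le\mathbf 1[N_{t-1}<K],\qquad Y_t\le V_t\le\mathbf 1[N_{t-1}>0].$$

*2) Splitting into two devices.* For each of the finitely many outcomes, take a small device of capacity $1$ and a large device of capacity $K-1$, both with rating $1$. Their levels will sum to $N_t$. The small device starts full if $N_0>0$, and empty otherwise.

- If the small device is empty, it takes $(X_t,U_t)$ and the large device takes $(Y_t,V_t)$. This is feasible because the large device holds $N_{t-1}\ge V_t$.
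- If the small device is full, it takes $(Y_t,V_t)$ and the large device takes $(X_t,U_t)$. This is feasible because the large device has free space $K-N_{t-1}\ge U_t$.

The small device is again empty or full afterwards, so the rule can be repeated. Double both schedules and give each half the probability of the outcome. The resulting fleet reproduces the solution. Each unit has rating $2$, and the total capacity is the mean of $K$, which is $S$.

*3) Lower bound.* By reflection, assume $a\le b\le2a$. After a pure discharge from $S$ to $0$, take the following steps, with $u_t=x_t$.

| $t$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $x_t$ | $a$ | $b-a$ | $b-a$ | $a$ | $0$ |
| $y_t$ | $0$ | $0$ | $0$ | $b$ | $b$ |
| $v_t$ | $0$ | $a$ | $b$ | $b$ | $b$ |
| $s_t$ | $a$ | $b$ | $2b-a$ | $b$ | $0$ |

They satisfy the greenfield TIR-LP because $b-a\le a$ and $S\ge2b$. Lemma 2 with $j=3$ shows that the total rating is at least $s_3+x_4=2b=2M$. ∎
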